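# Global Minimizers in Heavy-tailed Semiparametric Expectile Regression: A Sharp Dimension Threshold for Arbitrarily Collinear Inactive Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yan and Zhang studied partially linear additive expectile regression with the SCAD or MCP penalty and errors with $2k$ moments. They showed that the oracle estimator is a local minimum when $p=o((n\lambda^2)^k)$. Their estimator, however, is defined as the global minimum. We determine how large $p$ can be for the global minimum to be the oracle. We assume bounded covariates, signals much larger than $\lambda$, identifiability of the active covariates, and $o(n\lambda^2)$ active covariates and spline functions. The inactive covariates may be arbitrarily collinear. Let $p\to\infty$, $\log p=o(n)$ and $\lambda\to0$. For $p\le n$, the condition $p=o((n\lambda^2)^k)$ is necessary and sufficient over this class. For $p>n$, the threshold for $n\lambda^2$ has order $n^{1/k}m^{1-1/k}$, where $m\log(en/m)=\log(ep)$. Well below the threshold, an example with i.i.d. rows of $\pm1$ covariates forces every global minimizer to select a false variable. We also find, up to constants, the minimax in-sample prediction risk of the sparse linear part over worst-case fixed designs. The upper bounds come from a decomposition of projected heavy-tailed noise into a sub-Gaussian vector and a small remainder.

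## 1. Introduction

High-dimensional data in genomics and finance are often heteroscedastic and heavy-tailed, and some covariates act nonlinearly. Partially linear additive models accommodate the nonlinear effects. Expectile regression (Newey and Powell, 1987) describes heterogeneity through the loss
$$\phi_\alpha(t)=|\alpha-\mathbb I(t<0)|\,t^2,\qquad 0<\alpha<1 .$$

Gu and Zou (2016) analyzed penalized expectile regression with sub-Gaussian errors. Zhao, Yan and Zhang (2019a) treated the semiparametric model with only $2k$ moments. They proved that the oracle estimator is a local minimum of the penalized loss when, among other conditions,
$$p=o\big((n\lambda^2)^k\big),\tag{1.1}$$
where $\lambda$ is the penalty level. A condition of this form appears for least squares in Kim, Choi and Oh (2008). Zhao, Yan and Zhang interpreted (1.1) as saying that finitely many moments limit $p$ to a power of $n$.

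Local optimality is governed by the largest inactive score. For bounded covariates, Nemirovski's inequality controls the noise in this score with only two moments (Bühlmann and van de Geer, 2011, Chapter 14). Global optimality is a different matter. The penalty is bounded, so two nearly collinear covariates can fit several outliers at a fixed price. The conditions of Zhao, Yan and Zhang allow such covariates.

Earlier results restrict either the design or the noise. Kim, Choi and Oh (2008), Kim and Kwon (2012) and Kim, Kwon and Choi (2012) obtain global results through eigenvalue bounds that involve the inactive covariates. The robust expectile methods of Zhao, Yan and Zhang (2019b) and Man et al. (2024) also use eigenvalue conditions. The noise bounds of Zhang and Zhang (2012) and the prediction upper bound of Raskutti, Wainwright and Yu (2011) hold for general designs, but need sub-Gaussian or Gaussian errors. Baraud (2000) allows general designs and finite moments, for collections with polynomially many models of each dimension. Comminges et al. (2021) found the minimax rate under finite moments for the identity design. We know of no sharp result for sparse regression that combines finite moments with arbitrary designs.

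In this article we give such a result. Our findings are as follows.

1. Under the conditions of Section 3, the oracle is the global minimum once $n\lambda^2$ dominates an explicit quantity $\Gamma_1$ and the size of the oracle model. An example shows that the order of $\Gamma_1$ cannot be lowered.
2. Over the same class with $n\lambda^2=n^c$, $0<c<1$, condition (1.1) cannot be improved at all when $ck\le1$. When $ck>1$, it can be replaced by $\log p=o(n^{(ck-1)/(k-1)}\log n)$, and this order is sharp.
3. The corresponding quantity $\Gamma_s/n$ is the minimax in-sample prediction risk of an $s$-sparse linear part over worst-case fixed designs. A suitably tuned global minimizer attains it, apart from the usual nonparametric term. Robustifying the loss cannot improve this rate without assumptions on the design.

Section 2 describes the model and the estimator. Section 3 states the results. All proofs are in the Appendix.

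## 2. Methodology

### 2.1. Partially linear additive expectile regression

We observe
$$Y_i=\mathbf x_i'\beta^*+g_0(\mathbf z_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where $\mathbf x_i\in\mathbb R^p$, $\mathbf z_i\in[0,1]^d$ with $d$ fixed, and $g_0$ is additive. The $\alpha$-expectile of $\epsilon_i$ is zero, that is, $\mathbb E\psi_\alpha(\epsilon_i)=0$ with $\psi_\alpha=\phi_\alpha'$. We treat the design as fixed. For a random design, the results apply conditionally on it.

Let $X$ be the $n\times p$ design matrix, with columns $X_j$. Let $\Pi$ be the $n\times D_n$ matrix of an additive B-spline basis with $k_n\ge1$ knots per component. Write
$$A=\{j:\beta_j^*\ne0\},\qquad q=|A|,\qquad \beta_{\min}=\min_{j\in A}|\beta^*_j|,\qquad f^*=(\mathbf x_i'\beta^*+g_0(\mathbf z_i))_{i\le n}.$$
For $f\in\mathbb R^n$ put $\mathcal L(f)=\sum_i\phi_\alpha(Y_i-f_i)$. The estimator is a global minimizer of
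$$L(\beta,\xi)=n^{-1}\mathcal L(X\beta+\Pi\xi)+\sum_{j=1}^pP_\lambda(|\beta_j|).\tag{2.1}$$

The penalty is lower semicontinuous with $P_\lambda(0)=0$. For positive constants $a,b_1,b_2$, it satisfies
$$b_1\lambda\min(t,\lambda)\le P_\lambda(t)\le b_2\lambda^2\quad(t\ge0),\qquad P_\lambda(t)=b_2\lambda^2\quad(t\ge a\lambda).\tag{2.2}$$
This covers SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and the best subset penalty $\lambda^2\mathbb I(t>0)$. A global minimizer exists: after splitting according to which coordinates are charged the maximal penalty, the other coordinates range over a compact set, and $\mathcal L$ is coercive in $f$.

The oracle estimator $(\beta^o,\xi^o)$ minimizes $\mathcal L(X\beta+\Pi\xi)$ subject to $\beta_{A^c}=0$. Its fitted vector is $f^o$.

### 2.2. The cost of a variable

**Definition 2.1.** Let $N=\min(n,p)$ and let $1\le s\le N$ be an integer. Let $m_s$ be the largest real $m\in[s,N]$ such that
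$$m\log(eN/m)\le s\log(ep/s),$$
and set
$$\Gamma_s=N^{1/k}m_s^{1-1/k}.$$

Roughly, $m_s$ is the number of outliers that $s$ covariates can isolate. The largest $m_s$ of $N$ errors can have squared size $(N/m_s)^{1/k}$ each, which gives a total of $\Gamma_s$.

For $p\le n$ we have $m_s=s$ and $\Gamma_1=p^{1/k}$. For $p>n$ and $\log p\le n^{1-\delta}$ with fixed $\delta>0$, we have $m_1\asymp\log p/\log n$.

Always $\Gamma_1\le C_kp^{1/k}$. This is clear if $m_1\le2$. Otherwise $(eN/2)^2\le ep$ and $m_1\le\log(ep)$, so $Nm_1^{k-1}\le C_kp$.

## 3. Asymptotic theory

### 3.1. Oracle study

We use four conditions.

**Condition 3.1.** The errors are independent, $\mathbb E\psi_\alpha(\epsilon_i)=0$, and $\mathbb E|\epsilon_i|^{2k}\le\sigma^{2k}$ for a fixed real $k\ge1$.

**Condition 3.2.** $\|X_j\|^2\le M^2n$ for all $j$.

**Condition 3.3.** $D_n\le C_gk_n$, and $\sum_i\{g_0(\mathbf z_i)-(\Pi\xi_0)_i\}^2\le C_gk_n$ for some $\xi_0$.

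**Condition 3.4 (Identifiability).** For some $\kappa>0$,
$$\|X\delta+\Pi\xi\|^2\ge\kappa n\|\delta_A\|^2$$
for all $\xi$ and all $\delta$ with at most $4b_2q/b_1$ nonzero entries outside $A$.

Conditions 3.1–3.3 follow from those of Zhao, Yan and Zhang (2019a). In particular, Condition 3.3 holds for Hölder components of order $r$, splines of sufficient degree and $k_n\asymp n^{1/(2r+1)}$ (Stone, 1985).

Condition 3.4 is additional. Some condition of this kind is needed, since otherwise an inactive covariate could duplicate an active one. It places no restriction on collinearity among the inactive covariates.

Constants $C$ depend only on $\alpha$, on the constants in (2.2), and on the constants in the conditions being assumed.

**Theorem 3.1.** *Assume Conditions 3.1–3.4. There is a constant $C$ such that, if $\beta_{\min}\ge C\lambda$, the following holds with probability at least*
$$1-C\,\frac{\Gamma_1+q+k_n}{n\lambda^2}.$$
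*The oracle estimator is a global minimizer of (2.1), and every global minimizer has coefficient vector $\beta^o$ and fitted vector $f^o$.*

Since $\Gamma_1\le C_kp^{1/k}$, the tuning conditions of Zhao, Yan and Zhang already give global optimality once Condition 3.4 is added. For $p\gg n$, Theorem 3.1 asks for less than (1.1).

### 3.2. An example at the threshold

**Example 3.1.** Fix an integer $1\le h\le n$. Let $x_{i1},x_{i2}$ be random signs, let $B_{ij}$ be Bernoulli$(h/n)$, and let $\mathbf z_i$ be uniform on $[0,1]^d$, all independent. Put
$$x_{ij}=x_{i2}(1-2B_{ij}),\qquad 3\le j\le p .$$
Take $\beta^*=(1,0,\dots,0)'$ and $g_0=0$. The errors are i.i.d. and independent of the covariates.

The rows are i.i.d., and every $x_{ij}$ has mean zero and variance one. The example meets the design, smoothness, sparsity and signal conditions of Zhao, Yan and Zhang. Its inactive covariates resemble a block of genetic markers in strong linkage.

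**Theorem 3.2.** *Suppose that $p\to\infty$, $\log p=o(n)$, $\lambda\to0$, $D_n\le C_gk_n$ and $k_n=o(n\lambda^2)$. In Example 3.1, Conditions 3.2–3.4 hold with probability tending to one, with $M=1$ and $\kappa=1/2$. Let $\mathcal F$ be the event that every global minimizer of (2.1) has a nonzero coefficient outside $A$.*

*(a) If $n\lambda^2=o(\Gamma_1)$ and $h=\lfloor m_1\rfloor$, there are error laws, depending on $n$ and satisfying Condition 3.1 with $\sigma=1$, for which $\mathbb P(\mathcal F)\to1$.*

*(b) If $n\lambda^2=O(N^{1/k})$ and $h=1$, there are such laws for which $\liminf\mathbb P(\mathcal F)>0$.*

*(c) Let a fixed error law satisfy Condition 3.1 and $\mathbb P(\epsilon\ge t)\ge c_0t^{-\nu}$ for all large $t$, where $c_0>0$. If $n\lambda^2=o(N^{2/\nu}m_1^{1-2/\nu})$ and $h=\lfloor m_1\rfloor$, then $\mathbb P(\mathcal F)\to1$.*

*(d) In each of these cases, if $\log p=o(n\lambda^2)$, the oracle estimator is still a local minimizer with probability tending to one.*

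We say that the *global oracle property holds* if the conclusion of Theorem 3.1 has probability tending to one for every sequence of models that satisfies Conditions 3.1–3.4 with fixed constants, $q=o(n\lambda^2)$ and $\beta_{\min}/\lambda\to\infty$.

**Corollary 3.1.** *Suppose that $p\to\infty$, $\log p=o(n)$, $\lambda\to0$, $D_n=O(k_n)$ and $k_n=o(n\lambda^2)$.*

*(a) If $p\le n$, the global oracle property holds if and only if (1.1) holds.*

*(b) If $n\lambda^2=n^c$ with $0<c<1$ and $ck\le1$, it holds if and only if $p=o(n^{ck})$.*

*(c) Let $n\lambda^2=n^c$ with $0<c<1$ and $ck>1$, and put $\gamma=(ck-1)/(k-1)$. The property holds if $\log p=o(n^\gamma\log n)$. It fails if $\log p/(n^\gamma\log n)\to\infty$.*

For instance, let $\lambda=n^{-1/4}$. With four moments, the exact condition is $p=o(n)$. With six moments, (1.1) allows $p=o(n^{3/2})$, while Corollary 3.1 allows $\log p=o(n^{1/4}\log n)$.

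Theorem 3.2 concerns the global minimizer under strong collinearity. It makes no claim about well-conditioned designs or about the output of local algorithms.

### 3.3. A lower bound for all estimators

The quantity $\Gamma_s$ is not specific to the criterion (2.1).

**Theorem 3.3.** *Let $1\le s\le N$.*

*(a) Assume Conditions 3.1–3.3 and $q\le s$. For a sufficiently large constant $C_*$ and $n\lambda^2=C_*\Gamma_s/s$, the fitted vector $\hat f$ of any global minimizer satisfies*
$$\mathbb E\,n^{-1}\|\hat f-f^*\|^2\le C\,\frac{\Gamma_s+k_n}{n}.$$

*(b) There is a fixed matrix $X\in[-1,1]^{n\times p}$ such that, with $g_0=0$, every estimator $\hat f$ satisfies*
$$\sup\ \mathbb E\,n^{-1}\|\hat f-f^*\|^2\ge\frac{(1-\alpha)^2}{512}\,\frac{\Gamma_s}{n}.$$
*The supremum is over $\beta^*$ with at most $s$ nonzero entries and over errors, not necessarily identically distributed, that satisfy Condition 3.1 with $\sigma=1$.*

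For $p\le n$, $\Gamma_s=s(p/s)^{1/k}$ is the sequence-model rate of Comminges et al. (2021), and part (b) uses the same principle of noise imitating a signal. Part (a) shows that no design is harder. For $p>n$, the rate keeps growing with $p$, through $m_s$.

### 3.4. Spurious fit under finite moments

Both upper bounds follow from an inequality that has no condition on the design.

**Theorem 3.4.** *Let $\eta_1,\dots,\eta_n$ be independent with mean zero and $\mathbb E|\eta_i|^{2k}\le1$, where $k\ge1$. For any $n\times p$ matrix, let $H_S$ be the orthogonal projection onto the span of the columns indexed by $S$. For $1\le s\le N$,*
$$\mathbb E\max_{S\subseteq\{1,\dots,p\}}\Big\{\|H_S\eta\|^2-C_k\Gamma_s\frac{|S|}{s}\Big\}\le C_k\Gamma_s ,$$
*where $C_k$ depends only on $k$.*

Truncating all errors at one level would produce $n^{1/k}$ even when $p\ll n$. We instead truncate each error at a level determined by its leverage and by the earlier errors.

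## 4. Appendix

### 4.1. Notation

Put $c_1=\min(\alpha,1-\alpha)$ and $\eta=(\psi_\alpha(\epsilon_i))_{i\le n}$, so that $\mathbb E|\eta_i|^{2k}\le(2\sigma)^{2k}$. The function $\psi_\alpha$ is piecewise linear with slopes in $[2c_1,2]$. It is therefore 2-Lipschitz, and
$$\mathcal L(f+u)\ge\mathcal L(f)-\langle\psi_\alpha(Y-f),u\rangle+c_1\|u\|^2.\tag{4.1}$$

For $S\subseteq A^c$, let $\mathcal V_S$ be the span of the columns of $\Pi$ and $X_{A\cup S}$, and let $Q_S$ be the projection onto it. Write
$$\bar f=X\beta^*+\Pi\xi_0,\qquad \bar w=\psi_\alpha(Y-\bar f),\qquad w^o=\psi_\alpha(Y-f^o).$$
Optimality of $f^o$ gives $Q_\emptyset w^o=0$.

For $0<\pi\le1/2$, let $F_\pi$ be the law that takes the value
$$\theta_\pi=(1-\alpha)(1-\pi)\pi^{-1/(2k)}$$
with probability $\pi$, and the value $-\alpha\pi^{1-1/(2k)}$ otherwise. Under $F_\pi$,
$$\mathbb E\psi_\alpha(\epsilon)=0,\qquad \mathbb E|\epsilon|^{2k}\le(1-\alpha)^{2k}+\alpha^{2k}\le1,\qquad\theta_\pi^2\ge\tfrac14(1-\alpha)^2\pi^{-1/k}.\tag{4.2}$$

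### 4.2. Lemmas and proofs of the theorems

The first lemma adapts the barrier method of Batson, Spielman and Srivastava (2012). Srivastava and Vershynin (2013) applied that method to random matrices, and the power potential appears in Lee and Sun (2018). The last step is a self-normalized martingale bound in the manner of Delyon (2009) and Bercu and Touati (2019).

**Lemma 4.1 (Decomposition).** *Let $\eta_i$ be as in Theorem 3.4, and let $v_1,\dots,v_n\in\mathbb R^N$ satisfy $\sum_iv_iv_i'=I_N$. Put $l=\lceil k\rceil$. For every $T\ge2^{l+2}$ we can write $\sum_i\eta_iv_i=\zeta+\omega$, where*
$$\mathbb Ee^{u'\zeta}\le\exp\Big(\frac{3T}{4\log T}\|u\|^2\Big)\quad(u\in\mathbb R^N),\qquad\mathbb E\|\omega\|^2\le3\cdot2^{k-1}NT^{1-k}.$$

**Proof.** Discard the indices with $v_i=0$. Note that $\|v_i\|\le1$ and $\sum_i\|v_i\|^2=N$. Let $\mathbb E_{i-1}$ denote expectation given $\eta_1,\dots,\eta_{i-1}$.

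*Step 1: truncation.* Start from $\Lambda_0=TI_N$ and define recursively
$$R_i=(\Lambda_{i-1}+Tv_iv_i')^{-1},\qquad\mu_{i,j}=v_i'R_i^jv_i,$$
$$\eta_i^\circ=\eta_i\,\mathbb I(2\mu_{i,1}\eta_i^2\le1),\qquad\Lambda_i=R_i^{-1}-(\eta_i^\circ)^2v_iv_i'.$$
The matrix $R_i$ depends only on $\eta_1,\dots,\eta_{i-1}$. Since $v_iv_i'\preceq\mu_{i,1}R_i^{-1}$, we have $\Lambda_i\succeq R_i^{-1}/2\succeq\Lambda_{i-1}/2\succ0$. The recursion is thus well defined, and all the inverses are bounded.

Because $\Lambda_n=2TI_N-\sum_i(\eta_i^\circ)^2v_iv_i'$ is positive definite,
$$\sum_i(\eta_i^\circ)^2(u'v_i)^2\le2T\|u\|^2\quad\text{for all }u.\tag{4.3}$$
With $\eta_i^\bullet=\eta_i-\eta_i^\circ$, set
$$\zeta=\sum_i(\eta_i^\circ-\mathbb E_{i-1}\eta_i^\circ)v_i,\qquad\omega=\sum_i(\eta_i^\bullet-\mathbb E_{i-1}\eta_i^\bullet)v_i .$$
Their sum is $\sum_i\eta_iv_i$.

*Step 2: the potential.* The map $\Lambda\mapsto\operatorname{tr}\Lambda^{-l}$ is convex on positive definite matrices. Its tangent at $R_i^{-1}$ gives
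$$\operatorname{tr}\Lambda_{i-1}^{-l}\ge\operatorname{tr}R_i^l+lT\mu_{i,l+1}.\tag{4.4}$$
By the Sherman–Morrison formula, $\Lambda_i^{-1}=R_i+t\,R_iv_iv_i'R_i$, where
$$t=\frac{(\eta_i^\circ)^2}{1-(\eta_i^\circ)^2\mu_{i,1}}\le2(\eta_i^\circ)^2,\qquad t\mu_{i,1}\le1.$$
Expand the $l$-th power of $\Lambda_i^{-1}$. A product containing $b\ge1$ rank-one factors has trace $t^b\prod_{c=1}^b\mu_{i,j_c+1}$, where $j_c\ge1$ and $\sum_cj_c=l$.

Hölder's inequality for the spectral measure of $R_i$ at $v_i$ gives $\mu_{i,j+1}\le\mu_{i,1}^{1-j/l}\mu_{i,l+1}^{j/l}$ for $0\le j\le l$. Each such trace is therefore at most $t(t\mu_{i,1})^{b-1}\mu_{i,l+1}\le t\mu_{i,l+1}$. There are fewer than $2^l$ such products, so
$$\operatorname{tr}\Lambda_i^{-l}\le\operatorname{tr}R_i^l+2^{l+1}(\eta_i^\circ)^2\mu_{i,l+1}.$$
Combine this with (4.4), $\mathbb E_{i-1}(\eta_i^\circ)^2\le1$ and $lT-2^{l+1}\ge T/2$. We obtain
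$$\mathbb E\operatorname{tr}\Lambda_i^{-l}\le\mathbb E\operatorname{tr}\Lambda_{i-1}^{-l}-\tfrac T2\,\mathbb E\mu_{i,l+1}.$$
Summing over $i$, and using $\operatorname{tr}\Lambda_0^{-l}=NT^{-l}$, gives
$$\sum_i\mathbb E\mu_{i,l+1}\le2NT^{-l-1}.\tag{4.5}$$

*Step 3: the remainder.* We have $(\eta_i^\bullet)^2\le(2\mu_{i,1})^{k-1}|\eta_i|^{2k}$. By orthogonality of martingale differences,
$$\mathbb E\|\omega\|^2\le2^{k-1}\sum_i\|v_i\|^2\,\mathbb E\mu_{i,1}^{k-1}.$$
For $x>0$, distinguishing $x\le1/T$ from $x>1/T$ shows that $x^{k-1}\le T^{1-k}+T^{l+2-k}x^{l+1}$. Hölder's inequality also gives $\mu_{i,1}^{l+1}\le\|v_i\|^{2l}\mu_{i,l+1}\le\mu_{i,l+1}$. By (4.5), the last sum is at most $NT^{1-k}+2NT^{1-k}$.

*Step 4: the sub-Gaussian part.* Let $\vartheta=1/(4\log T)$ and $F(x)=e^{x-\vartheta x^2}$. With $y=(1-2\vartheta x)^2/(4\vartheta)$, we have $F(x)=Te^{-y}$ and
$$F''(x)=(4\vartheta y-2\vartheta)Te^{-y}\le2\vartheta T.$$
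Hence $F(x)\le1+x+\vartheta Tx^2$ for all real $x$. For $y_i=\eta_i^\circ u'v_i$, it follows that
$$\mathbb E_{i-1}\exp(y_i-\mathbb E_{i-1}y_i-\vartheta y_i^2)\le\exp\{\vartheta T(u'v_i)^2\}.$$
Iterating gives $\mathbb E\exp(u'\zeta-\vartheta\sum_iy_i^2)\le\exp(\vartheta T\|u\|^2)$. By (4.3), $\mathbb Ee^{u'\zeta}\le\exp(3\vartheta T\|u\|^2)$. ∎

The next bound is standard; see Hsu, Kakade and Zhang (2012).

**Lemma 4.2 (Quadratic forms).** *Suppose $\mathbb Ee^{u'\zeta}\le e^{\varsigma^2\|u\|^2/2}$ for all $u$, and let $H$ be an orthogonal projection of rank $b$. Then $\mathbb E\exp\{\|H\zeta\|^2/(4\varsigma^2)\}\le2^{b/2}$.*

**Proof.** Let $Z$ be an independent standard Gaussian vector. The expectation equals $\mathbb E\exp\{Z'H\zeta/(\sqrt2\varsigma)\}$, which is at most $\mathbb E\exp(\|HZ\|^2/4)=2^{b/2}$. ∎

**Proof of Theorem 3.4.** Choose an $n\times N$ matrix $U$ with orthonormal columns whose span contains the given columns. Let $v_i'$ be its rows. Then $\|H_S\eta\|=\|\bar H_SU'\eta\|$, where $\bar H_S=U'H_SU$ is a projection of rank at most $|S|$.

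Write $m=m_s$. If $m=N$, the result follows from $\mathbb E\|U'\eta\|^2\le N=\Gamma_s$. Otherwise $m\log(eN/m)=s\log(ep/s)$. Apply Lemma 4.1 with $T=2^{l+2}(N/m)^{1/k}$, and put $\varsigma^2=3T/(2\log T)$. Since $\log T\ge k^{-1}\log(eN/m)$,
$$\varsigma^2s\log(ep/s)\le\tfrac32kTm\le C_k\Gamma_s,\qquad\mathbb E\|\omega\|^2\le C_kNT^{1-k}\le C_k\Gamma_s.\tag{4.6}$$
By Jensen's inequality and Lemma 4.2,
$$\mathbb E\max_S\Big\{\frac{\|\bar H_S\zeta\|^2}{4\varsigma^2}-|S|\log\frac{ep}s\Big\}\le\log\sum_S\Big(\frac{\sqrt2\,s}{ep}\Big)^{|S|}=p\log\Big(1+\frac{\sqrt2\,s}{ep}\Big)\le s.$$
Now use $\|H_S\eta\|^2\le2\|\bar H_S\zeta\|^2+2\|\omega\|^2$ and (4.6). ∎

**Lemma 4.3 (Residual scores).** *Assume Conditions 3.1 and 3.3, and put $\Delta=\|Q_\emptyset\eta\|^2+\|f^*-\bar f\|^2$. Then $\mathbb E\Delta\le C(q+k_n)$ and*
$$\|f^o-\bar f\|^2+\|w^o-\eta\|^2+\|\bar w-\eta\|^2\le C\Delta .$$
*For each $1\le s\le N$ there is a random variable $W_s\ge0$ with $\mathbb EW_s\le C\Gamma_s$ such that, for $w\in\{w^o,\bar w\}$ and all $S\subseteq A^c$,*
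$$\|Q_Sw\|^2\le C(\Delta+W_s)+C\Gamma_s|S|/s .$$

**Proof.** We have $\mathbb E\|Q_\emptyset\eta\|^2\le4\sigma^2(q+D_n)$ and $\|\bar w-\eta\|\le2\|f^*-\bar f\|$. Since $\mathcal L(f^o)\le\mathcal L(\bar f)$, inequality (4.1) gives $c_1\|f^o-\bar f\|\le\|Q_\emptyset\bar w\|$. Also $\|w^o-\eta\|\le2\|f^o-f^*\|$. These facts prove the first two claims.

Next, $Q_S=Q_\emptyset+H_S$, where $H_S$ is formed from the matrix $(I-Q_\emptyset)X$. Thus
$$\|Q_Sw\|\le\|Q_\emptyset\eta\|+\|H_S\eta\|+\|w-\eta\|.$$
Apply Theorem 3.4 to $\eta/(2\sigma)$ and let $W_s$ be the maximum appearing there. It is nonnegative because $S=\emptyset$ is allowed. ∎

We pass from projections to the penalty as in the null-consistency approach of Zhang and Zhang (2012), using Maurey's random rounding (Pisier, 1981). Put
$$\rho(\beta)=\sum_{j\notin A}\min(1,|\beta_j|/\lambda),\qquad\tau=\min\{c_1/2,\ b_1/(4M^2)\}.$$

**Lemma 4.4 (Rounding).** *Assume Condition 3.2. Let $f_0\in\mathcal V_\emptyset$ and $w=\psi_\alpha(Y-f_0)$. Suppose that $\|Q_Sw\|^2\le G_0+G|S|$ for all $S\subseteq A^c$, with $G\le\tau b_1n\lambda^2$. Then for every $(\beta,\xi)$, with $u=X\beta+\Pi\xi-f_0$,*
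$$\mathcal L(f_0+u)-\mathcal L(f_0)+n\sum_{j\notin A}P_\lambda(|\beta_j|)\ \ge\ \frac{c_1}2\|u\|^2+\frac{b_1}2n\lambda^2\rho(\beta)-\frac{G_0}{4\tau}.$$

**Proof.** For each $j\notin A$ with $|\beta_j|<\lambda$, independently replace $\beta_j$ by $\lambda\operatorname{sgn}(\beta_j)$ with probability $|\beta_j|/\lambda$, and by zero otherwise. Call the result $\tilde\beta$, and let $\tilde S$ be its support outside $A$. Then $\tilde u=u+X(\tilde\beta-\beta)$ lies in $\mathcal V_{\tilde S}$. Writing $\tilde{\mathbb E}$ for expectation over the rounding, we have
$$\tilde{\mathbb E}\tilde u=u,\qquad\tilde{\mathbb E}|\tilde S|=\rho(\beta),\qquad\tilde{\mathbb E}\|\tilde u\|^2\le\|u\|^2+M^2n\lambda^2\rho(\beta).\tag{4.7}$$
Therefore
$$\langle w,u\rangle=\tilde{\mathbb E}\langle Q_{\tilde S}w,\tilde u\rangle\le\tau\tilde{\mathbb E}\|\tilde u\|^2+\frac{G_0+G\rho(\beta)}{4\tau}\le\frac{c_1}2\|u\|^2+\frac{b_1}2n\lambda^2\rho(\beta)+\frac{G_0}{4\tau}.$$
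Combine this with (4.1) and $\sum_{j\notin A}P_\lambda(|\beta_j|)\ge b_1\lambda^2\rho(\beta)$. ∎

**Proof of Theorem 3.1.** Since $Q_\emptyset w^o=0$, Lemma 4.3 gives $\|Q_Sw^o\|^2\le G|S|$ for all $S\subseteq A^c$, with $G=C(\Delta+W_1+\Gamma_1)$. By Markov's inequality, the event
$$G\le\tau b_1n\lambda^2,\qquad\|f^o-\bar f\|^2\le\kappa n\lambda^2$$
has the stated probability. We work on this event.

Condition 3.4 gives $\|\beta^o-\beta^*\|\le\lambda$. Taking $C\ge\max(2,4a)$, we get $|\beta_j^o|\ge\beta_{\min}/2\ge2a\lambda$ for $j\in A$. So the penalty of the oracle is $qb_2\lambda^2$.

For any $(\beta,\xi)$, let $J=\{j\in A:|\beta_j|<a\lambda\}$. Lemma 4.4 with $f_0=f^o$ and $G_0=0$ gives
$$n\{L(\beta,\xi)-L(\beta^o,\xi^o)\}\ge\frac{c_1}2\|u\|^2+\frac{b_1}2n\lambda^2\rho(\beta)-b_2n\lambda^2|J|.\tag{4.8}$$

*Case 1: $J=\emptyset$.* The right side is positive unless $u=0$ and $\beta_{A^c}=0$. In that case Condition 3.4 gives $\beta=\beta^o$.

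*Case 2: $J\neq\emptyset$ and $\rho(\beta)>2b_2|J|/b_1$.* The right side is positive.

*Case 3: $J\ne\emptyset$ and $\rho(\beta)\le2b_2|J|/b_1$.* Round $\beta$ as in Lemma 4.4. With probability at least $1/2$ we have $|\tilde S|\le4b_2q/b_1$. On that event Condition 3.4 gives
$$\|\tilde u\|^2\ge\kappa n\sum_{j\in J}(\beta_j-\beta_j^o)^2\ge\kappa n|J|\beta_{\min}^2/16 .$$
By (4.7),
$$\|u\|^2\ge n|J|\Big(\frac{\kappa\beta_{\min}^2}{32}-\frac{2b_2M^2\lambda^2}{b_1}\Big).$$
This exceeds $2b_2n\lambda^2|J|/c_1$ when $\beta_{\min}/\lambda$ is larger than a constant. So (4.8) is again positive. ∎

**Proof of Theorem 3.2.** Conditions 3.2 and 3.3 are immediate. For Condition 3.4, put $s_0=4b_2/b_1$. Let $H$ project onto the span of $\Pi$ and at most $s_0$ inactive columns. The sign vector $X_1$ is independent of all these spaces. By Lemma 4.2 and a union bound, $\|HX_1\|^2\le n/2$ for all such $H$, except with probability at most
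$$(p+1)^{s_0}2^{(s_0+D_n)/2}e^{-n/8}\to0.$$
Since $\|X_1\|^2=n$, Condition 3.4 holds with $\kappa=1/2$.

*A better fit.* For $\theta>0$, let $O=\{i:x_{i2}=1,\ \epsilon_i\ge\theta\}$. Call a column $j\ge3$ *good* if $I_j=\{i:B_{ij}=1\}$ has exactly $h$ elements and $I_j\subseteq O$. Let $\mathcal E$ be the event that some column is good.

For a good $j$, take $\beta=\beta^*+(\theta/2)(e_2-e_j)$ and $\xi=0$, where $e_j$ is the $j$-th unit vector. The fitted vector is $f^*+\theta\mathbf 1_{I_j}$. Since $\epsilon_i^2-(\epsilon_i-\theta)^2\ge\theta^2$ on $O$,
$$nL(\beta,0)\le\mathcal L(f^*)-\alpha h\theta^2+3b_2n\lambda^2.$$
On the other hand, by (4.1), every $(\beta,\xi)$ with $\beta_{A^c}=0$ satisfies
$$nL(\beta,\xi)\ge\mathcal L(f^*)-\|Q_\emptyset\eta\|^2/(4c_1)=\mathcal L(f^*)-o_p(n\lambda^2).$$
Consequently,
$$\alpha h\theta^2\ge4b_2n\lambda^2\quad\Longrightarrow\quad\mathbb P(\mathcal F)\ge\mathbb P(\mathcal E)-o(1).\tag{4.9}$$

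*The probability of $\mathcal E$.* Let $\pi=\mathbb P(\epsilon\ge\theta)$. Then $|O|$ is Binomial$(n,\pi/2)$. Given $O$ with $|O|\ge h$, the columns are good independently, each with probability
$$\binom{|O|}h\Big(\frac hn\Big)^h\Big(1-\frac hn\Big)^{n-h}\ge\Big(\frac{|O|}{en}\Big)^h.\tag{4.10}$$
Take $h=\lfloor m_1\rfloor$, so that $(eN/h)^h\le ep$. Suppose $\pi\ge Kh/N$ with $K\ge4$. By Chebyshev's inequality, $|O|\ge Khn/(4N)\ge h$ with probability at least $1-8/K$. In that case (4.10) is at least $(K/4)^h/(ep)\ge K/(4ep)$. Therefore
$$\mathbb P(\mathcal E)\ge1-\frac8K-\exp\Big\{-\frac{K(p-2)}{4ep}\Big\}.\tag{4.11}$$
Note also that $h/N\to0$, because $p\to\infty$ and $\log p=o(n)$.

*Part (a).* Let $K\to\infty$ so slowly that $Kh/N\to0$ and $K^{1/k}n\lambda^2/\Gamma_1\to0$. Use the law $F_\pi$ with $\pi=Kh/N$, and take $\theta=\theta_\pi$. By (4.2) and $h\ge m_1/2$,
$$h\theta^2\ge\tfrac18(1-\alpha)^2K^{-1/k}\Gamma_1 .$$
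Now apply (4.9) and (4.11).

*Part (b).* Use $F_\pi$ with $\pi=K/N$ and $\theta=\theta_\pi$. Choose the constant $K>0$ so small that the premise of (4.9) holds. Consider only the columns $3\le j\le N$, and put $t=(N-2)/(en)\le1$. By (4.10) with $h=1$,
$$\mathbb P(\mathcal E^c)\le\mathbb Ee^{-t|O|}\le e^{-n\pi t/4}=\exp\Big\{-\frac{K(N-2)}{4eN}\Big\}.$$
This is bounded away from one.

*Part (c).* Take $\theta=\{c_0N/(Kh)\}^{1/\nu}$ with $K\to\infty$ slowly. Then $\theta\to\infty$, $\pi\ge Kh/N$, and $h\theta^2/(n\lambda^2)\to\infty$. Apply (4.9) and (4.11).

*Part (d).* The vector $w^o$ is independent of the inactive columns, and Lemma 4.3 gives $\|w^o\|^2=O_p(n)$. Each inactive column consists of independent signs. By Hoeffding's inequality and $\log p=o(n\lambda^2)$, with probability tending to one,
$$\max_{j\ge2}|X_j'w^o|\le b_1n\lambda .$$
Also $\beta_1^o\to1$ in probability, by Lemma 4.3 and Condition 3.4. Near the oracle, the penalty on $\beta_1$ is thus constant. By (4.1), the loss $\mathcal L$ falls by at most $b_1n\lambda\sum_{j\ge2}|\beta_j|$. By (2.2), $n$ times the penalty rises by at least that much. ∎

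**Proof of Corollary 3.1.** For $p\le n$ we have $\Gamma_1=p^{1/k}$. Sufficiency in (a) and (b) therefore follows from Theorem 3.1. If the stated condition fails, then $n\lambda^2=O(N^{1/k})$ along a subsequence, and Theorem 3.2(b) applies.

For (c), the case $p\le n$ gives $\Gamma_1\le n^{1/k}=o(n^c)$. For $p>n$,
$$\Gamma_1/n^c=(m_1/n^\gamma)^{1-1/k},\qquad m_1\log(en/m_1)=\log(ep).$$
Since $0<\gamma<1$ and $m\log(en/m)$ is increasing on $(0,n]$, the two conditions on $\log p$ give $m_1/n^\gamma\to0$ and $m_1/n^\gamma\to\infty$, respectively. Apply Theorems 3.1 and 3.2(a). ∎

**Proof of Theorem 3.3.** *Part (a).* By Lemma 4.3, we may apply Lemma 4.4 with
$$f_0=\bar f,\qquad G_0=C(\Delta+W_s),\qquad G=C\Gamma_s/s,$$
provided $C_*$ is large enough. A global minimizer has objective at most $L(\beta^*,\xi_0)$. Hence
$$\frac{c_1}2\|\hat f-\bar f\|^2\le sb_2n\lambda^2+\frac{G_0}{4\tau}.$$
Take expectations, and use $q\le s\le m_s\le\Gamma_s$ and Condition 3.3.

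*Part (b).* Put
$$b=\lfloor N/s\rfloor,\qquad h=\max\{1,\lfloor m_s/(4s)\rfloor\},\qquad\pi=h/(2b).$$
Then $h\le b$, $sb\ge N/2$ and $sh\ge m_s/8$. Form $s$ disjoint blocks of $b$ rows. Call a subset $O$ of a block *small* if $1\le|O|\le h$.

Each block has at most $\lfloor p/s\rfloor$ small subsets. This is clear for $h=1$. If $h\ge2$, then $p/s\ge8$. The number of small subsets is at most $(eb/h)^h$, and
$$h\log\frac{eb}h\le\frac{m_s}{4s}\log\frac{4eN}{m_s}\le\frac{1+\log4}4\log\frac{ep}s\le\log\Big(\frac ps-1\Big).$$

For a subset $O$ of a block, define $y_O\in\mathbb R^n$ as follows. It equals the positive value of $F_\pi$ on $O$, the negative value on the rest of the block, and zero elsewhere. Let the columns of $X$ be the vectors $\pi^{1/(2k)}y_O$ for all small $O$, padded with zero columns. All entries lie in $[-1,1]$.

We define a prior by treating the blocks independently. In each block, toss a fair coin.

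- On heads, the coefficients of the block are zero and its errors are i.i.d. $F_\pi$.
- On tails, its errors are zero. Draw $O$ by including each row with probability $\pi$. If $O$ is small, the signal in the block is $y_O$, which uses one column. Otherwise the signal is zero.

Rows outside the blocks have zero errors. Every model in this prior is $s$-sparse and satisfies Condition 3.1 with $\sigma=1$.

Let $\operatorname{pr}(O)=\pi^{|O|}(1-\pi)^{b-|O|}$. For small $O$, the block's data equal $y_O$ with probability $\operatorname{pr}(O)/2$ under signal zero, and with the same probability under signal $y_O$. The other blocks carry no information on this block. For any $f$, we have $\|f\|^2+\|f-y_O\|^2\ge\|y_O\|^2/2$. The Bayes risk in the block is therefore at least
$$\frac14\sum_{O\text{ small}}\operatorname{pr}(O)\|y_O\|^2\ge\frac{\theta_\pi^2}4\,\mathbb E\big[|O|\,\mathbb I(|O|\le h)\big].$$
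By Markov's inequality,
$$\mathbb E\big[|O|\,\mathbb I(|O|\le h)\big]=b\pi\,\mathbb P\{\mathrm{Bin}(b-1,\pi)\le h-1\}\ge h/4 .$$
Summing over the blocks and using (4.2), the total Bayes risk is at least
$$\frac{(1-\alpha)^2}{64}(sh)^{1-1/k}(2sb)^{1/k}\ge\frac{(1-\alpha)^2}{512}\,\Gamma_s .$$
The supremum of the risk is at least the Bayes risk. ∎
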